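# A distribution-free Parisi bound for graded-response perceptrons with nearly orthogonal patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical graded-response perceptrons are studied for independent patterns whose outputs are independent of the inputs and whose whitened inputs have concentrated length. It is proved that the free energy is asymptotically at least the Parisi value, for all loads and all bounded Lipschitz potentials, if and only if a typical whitened pattern is nearly orthogonal to all the others. Under this condition and for a suitable gain and threshold, every load below the Parisi capacity can be stored with vanishing average error. The opposite inequality is false: for some non-monotonic input-output relations, independent ±1 inputs outperform Gaussian ones by an arbitrarily large factor.

## I. Introduction

The capacity of the sign perceptron with unbiased outputs is the same for all inputs in general position [1]. Bollé and Verbeiren [2] asked what remains of this for graded and non-monotonic input-output relations. Following Gardner [3] and Monasson [4], they computed replica approximations for biased and spatially correlated patterns. They concluded that a change of gain absorbs the input structure, so that only the output statistics matter. Here we prove one half of this statement under a sharp condition on the inputs, and disprove the other half.

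For Gaussian inputs the replica method predicts a Parisi formula [5], and the limiting free energy has recently been determined for a single potential [6]; see [7] for related results. Extensions to dependent non-Gaussian inputs usually rest on a Gaussian equivalence principle. Such principles assume a central limit theorem for the local fields, or derive one for a specific feature model [8]. Their breakdown is studied in [9].

We assume no independence between sites, no moments beyond the second, and no concentration except that of the length. The inputs may consist of a growing number of clusters with different covariances, so that different patterns see different order parameters.

The proof is a cavity argument in the spirit of [10], in which linear constraints are exchanged for patterns. In place of ultrametricity [11] it uses an entropy penalty along stochastic localization [12]. Entropies weighted by scale occur in another setting in [13].

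Section II contains the main theorem and its proof. Section III gives the consequences for the capacity and the counterexample. Section IV lists what remains open.

## II. Cavity analysis

### A. The model and the main theorem

There are $p=\lfloor\alpha N\rfloor$ independent copies $(\xi^\mu,\zeta^\mu)$ of a pair $(\xi,\zeta)$. Write
$$\xi=b+C^{1/2}x\in\mathbb R^N,\qquad \mathbb E\,xx^T=I .$$
The output $\zeta$ is independent of $x$, and its law does not depend on $N$. Our two conditions are
$$|x|^2/N\to1\quad\text{in probability},\tag{1}$$
$$\max_{2\le\mu\le N}|x^1\cdot x^\mu|/N\to0\quad\text{in probability}.\tag{2}$$

Given (1), Markov's inequality yields (2) as soon as $\sup_{|w|=1}\mathbb E(w\cdot x)^4=o(N)$. Examples are four-wise independent signs and log-concave laws [14]. Another is a vector with $k\to\infty$ entries $\pm\sqrt{N/k}$ of independent signs, on any random support that covers all sites equally often.

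A *potential* is a function $u(h,\zeta)$ that is bounded and Lipschitz in $h$, uniformly in $\zeta$. With $\sigma$ the uniform probability measure on the unit sphere, put
$$F_N=\frac1N\,\mathbb E\ln\int\exp\sum_{\mu\le p}u(w\cdot x^\mu,\zeta^\mu)\,d\sigma(w).$$

For a non-decreasing $m:[0,1]\to[0,1]$, let $\Phi$ solve
$$\partial_t\Phi+\tfrac12(\Phi''+m\Phi'^2)=0,\qquad\Phi(1,\cdot)=u(\cdot,\zeta),$$
and set $V_u(m)=\mathbb E_\zeta\Phi(0,0)$. If $m=a$ on $[q,q')$, this means
$$\Phi(q,h)=a^{-1}\ln\mathbb E\exp a\,\Phi(q',h+\sqrt{q'-q}\,Z).\tag{3}$$
Here $Z$ is standard normal, and $a=0$ stands for the plain average. We use the standard facts [15] that $\Phi$ inherits the bound and the Lipschitz constant of $u$, and that $V_u$ is non-decreasing in $m$ and Lipschitz for the $L^1$ norm. The Parisi value is
$$P(\alpha,u)=\min_m\,[\alpha V_u(m)+S(m)],\qquad S(m)=\frac12\int_0^1\Big[\frac1{\int_t^1m}-\frac1{1-t}\Big]dt .$$

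**Theorem 1.** *Assume (1).*

*(a) If (2) holds, then $\liminf F_N\ge P(\alpha,u)$ for every $\alpha>0$ and every potential. This remains true if the integral is restricted by finitely many conditions $|w\cdot Aw-\operatorname{tr}A/N|\le\delta$, with $\delta>0$ fixed and each $A$ deterministic, symmetric and of bounded norm.*

*(b) If (2) fails, there is a potential with unbiased binary outputs such that $\liminf F_N<P=0$ at $\alpha=1$, whereas $F_N\to0$ for Gaussian inputs.*

### B. Quadratic forms

Symmetrization and contraction give
$$\mathbb E\sup_{|w|\le1}\sum_\mu|w\cdot x^\mu|\le p+2\sqrt{pN}.\tag{4}$$
Let $x'$ be an independent copy of $x$, and put $\omega=x\cdot x'/N$. In proving (a) we may assume
$$|x|^2=N,\qquad\mathbb E\,xx^T=I,\qquad\varepsilon:=N\,\mathbb E\omega^4\to0 .\tag{5}$$

To see this, choose $\eta\to0$ with $\eta\ge N^{-1/2}$ such that, with probability at least $1-\eta$,
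$$\big||x|^2/N-1\big|\le\eta,\qquad N\,\mathbb P(|\omega|>\eta\mid x)\le\eta .$$
Keep such a pattern with probability $1-2\eta$, and rescale it to length $\sqrt N$. Discard all other patterns. The discarded fraction $\chi$ lies in $[2\eta,3\eta]$.

The kept patterns contribute $I-Q$ to the second moment matrix, where $0\preceq Q\preceq I$ and $\operatorname{tr}Q=\chi N$. Replace each discarded pattern by $\sum_i\pm\sqrt{Q_i/\chi}\,e_i$, where $(Q_i,e_i)$ are the eigenpairs of $Q$ and the signs are independent. The new law satisfies (5), with $\varepsilon\le5\eta+6/(\chi N)$. By (4), $F_N$ changes by $o(1)$.

Since $\mathbb E\omega^2=1/N$, we have $\mathbb E|\omega|^3\le\sqrt\varepsilon/N$. Put
$$\Lambda=(\ln 1/\varepsilon)^{1/4}\to\infty .$$
Below, $\|\cdot\|$ is the Hilbert–Schmidt norm, $\|\cdot\|_2$ is the $L^2$ norm in $x$, and $\mathbb E_x$ averages over $x$ alone.

**Lemma 1.** *For symmetric matrices $A$ and functions $f$,*
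$$\|x\cdot Ax\|_2\le\sqrt N\|A\|,\qquad\|\mathbb E_x[f\,xx^T]\|\le\sqrt N\|f\|_2.\tag{6}$$
*There is a set $\mathcal V$ of functions with values in $[0,2]$, with $\ln|\mathcal V|\le\varepsilon^{1/3}N$, that approximates every $\min(x\cdot Ax,2)$ with $A\succeq0$ and $\|A\|^2\le\Lambda/N$ to within $o(1)$ in $L^2$.*

*Proof.* Let $\mathcal A$ be the map $A\mapsto x\cdot Ax/\sqrt N$. The operator $\mathcal A\mathcal A^*$ has the symmetric Markov kernel $N\omega^2$, which gives (6).

Its squared eigenvalues sum to $\varepsilon N$. Those above $\varepsilon^{1/4}$ therefore belong to a subspace of dimension at most $\sqrt\varepsilon N$. Each form in the statement is within $\varepsilon^{1/8}\sqrt\Lambda$ of the ball of radius $\sqrt\Lambda$ in that subspace. Take a $1/\Lambda$-net of this ball and clip its elements to $[0,2]$. ∎

### C. Local fields

Let $w$ have an arbitrary law $\nu$ on the unit sphere. Observe $Y_t=tw+B_t$, where $B$ is an independent Brownian motion. Let $\mathcal F_t$ be the filtration of $Y$, so that $w$ is $\mathcal F_\infty$-measurable. Let $M_t$ and $\Gamma_t$ be the mean and covariance of $w$ given $\mathcal F_t$. They are functions of $Y_t$, and $\frac d{dt}\mathbb E|M_t|^2=\mathbb E\|\Gamma_t\|^2$ [12].

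For an independent pattern $x$, held fixed in conditional expectations, put
$$h=w\cdot x,\qquad\varphi_t(x,s)=\mathbb E[e^{ish}\mid\mathcal F_t].$$

**Lemma 2.** *Let $[\tau,\tau']\subset[N/\Lambda,N]$ with $\tau'/\tau\to\infty$. For every $\nu$ there is $t\in[\tau,\tau']$ such that, uniformly in $\nu$,*
$$\mathbb E|M_{4t}-M_t|^2+t\,\mathbb E\|\Gamma_t\|^2\to0,\tag{7}$$
$$\mathbb E\big|\varphi_t(x,s)-\exp(isM_t\cdot x-\tfrac12s^2x\cdot\Gamma_tx)\big|\to0\quad\text{for each }s.\tag{8}$$

*Proof.* Put $t'=t+t/\Lambda^2$ and $\delta(s)=\mathbb E|\varphi_{t'}-\varphi_t|^2$. A non-decreasing function $k$ with values in $[0,1]$ satisfies $\int[k(ct)-k(t)]\,dt/t\le\ln c$ for $c>1$. Apply this to $\mathbb E|M_t|^2$ and to $\mathbb E|\varphi_t|^2$. Averaging over $[\tau,\tau']$ with weight $dt/t$ gives a time $t$ that satisfies (7) and
$$\Lambda^2\int\delta(s)e^{-|s|}ds\to0 .$$

Fix $s$ in a bounded interval. Let $f(x)$ be $\mathcal F_t$-measurable with $|f|\le1$, and define
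$$W=\mathbb E_x[fe^{ish}x],\qquad H=\mathbb E_x[fe^{ish}xx^T],\qquad\bar H=\mathbb E_x[f\varphi_t\,xx^T].$$

For $r>0$ write $y=(Y_{t+r}-Y_t)/r=w+z$. The noise $z\sim N(0,I/r)$ is independent of $(w,\mathcal F_t)$. Put $c=s^2N/r$ and $G(x)=\exp(is\,y\cdot x+c/2)$.

As a random function of $x$, $e^{isz\cdot x+c/2}-1$ is centred with covariance $e^{c\omega}-1$. After subtracting $isz\cdot x$, the covariance is $e^{c\omega}-1-c\omega$. Hence
$$\mathbb E\|\mathbb E_x[fG\,xx^T]-H\|^2\le N^2e^c\,\mathbb E|\omega|^3\le Ne^c\sqrt\varepsilon,\tag{9}$$
$$\mathbb E|\mathbb E_x[fG\,x]-W-isHz|^2\le Ne^c\,\mathbb E|\omega|^3\le e^c\sqrt\varepsilon.\tag{10}$$

First take $r=t/\Lambda^2$. By (9), $H$ is close to an $\mathcal F_{t'}$-measurable matrix. It is then at least as close to its conditional mean $\mathbb E_x[f\varphi_{t'}xx^T]$. With (6) this gives
$$\mathbb E\|H-\bar H\|^2\le2N\big(e^{s^2\Lambda^3}\sqrt\varepsilon+\delta(s)\big).$$

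Now take $r=t$. Independence of $z$ gives
$$\mathbb E|(H-\bar H)z|^2=\mathbb E\|H-\bar H\|^2/t\le2\Lambda\delta(s)+o(1).$$
By (10), the bounded vector $U=W-is\bar Hw$ is therefore within $O(\sqrt{\Lambda\delta(s)})+o(1)$, in $L^2$, of the $\mathcal F_{2t}$-measurable vector $\mathbb E_x[fGx]-is\bar Hy$. Using (7), we obtain
$$|\mathbb E\,(w-M_t)\cdot U|\le O(\sqrt{\Lambda\delta(s)})+o(1).$$

Put $\tilde\varphi=e^{-isM_t\cdot x}\varphi_t$. The expectation on the left equals
$$-i\,\mathbb E\big[fe^{isM_t\cdot x}\big(\partial_s\tilde\varphi+s(x\cdot\Gamma_tx)\tilde\varphi\big)\big].$$
Choose $f$ to cancel the phase. It follows that $\mathbb E|\partial_s\tilde\varphi+s(x\cdot\Gamma_tx)\tilde\varphi|$ has integral $o(1)$ on every bounded $s$-interval. Solving this differential equation from $\tilde\varphi(0)=1$ gives (8). ∎

### D. Adding one pattern

Fix $K\ge2$. Call finite sets $\mathcal T=\mathcal T_N$ of unit vectors *typical* if the laws of
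$$(v_1(x),\dots,v_K(x),\,w\cdot x)\quad\text{and}\quad(v_1(x),\dots,v_K(x),\,Z)$$
are at bounded-Lipschitz distance $o(1)$, uniformly in $w\in\mathcal T$ and $v_j\in\mathcal V$. Here $Z$ is independent of $x$.

For two laws of $w$, let $D_t(\nu'\|\nu)$ be the relative entropy of the induced measures on $\mathcal F_t$. It increases to $D_\infty(\nu'\|\nu)$, the relative entropy of the laws themselves. Girsanov's formula gives [16]
$$D_t(\nu'\|\nu)=\frac12\int_0^t\mathbb E_{\nu'}|M^{\nu'}_r-M^\nu_r|^2dr\le2t.\tag{11}$$

Set $a_j=j/K$ and $\tau_j=N\Lambda^{-1+j/(2K)}$ for $0\le j\le K$, and set $a_{K+1}=1$. Define
$$\mathcal D=D_\infty+\sum_{j=1}^{K-1}\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)D_{\tau_j},\qquad\Delta(f;\nu)=\max_{\nu'}\,[\mathbb E_{\nu'}f-\mathcal D(\nu'\|\nu)].$$
The coefficients in $\mathcal D$ sum to $K$. Finally, let $n=\lceil\varepsilon^{1/4}N\rceil$.

**Lemma 3.** *Let $\mathcal T$ be typical and let $\nu_0$ be a law on it. There is a partition of $\mathcal T$ into $e^{o(n)}$ classes with the following property. If $\nu$ is carried by one class and $D_\infty(\nu\|\nu_0)=O(n)$, there are non-decreasing functions $m_x:[0,1]\to[0,1]$ such that*
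$$\mathbb E_{x,\zeta}\,\Delta(u(w\cdot x,\zeta);\nu)=\mathbb E_xV_u(m_x)+O(1/K)+o(1)$$
*for every potential $u$. The functions $m_x$ do not depend on $u$. The errors are uniform in $\nu_0$ and $\nu$, and the constant in $O(1/K)$ depends only on the bound and the Lipschitz constant of $u$.*

*Proof.* **The classes.** For a vector $y$ and $v\in\mathcal V$, put
$$\operatorname{dis}(y,v)=\max_{v'\in\mathcal V}\big|\mathbb E_x\,v'\,[\cos(y\cdot x)-e^{(v-1)/2}]\big| .$$
This is 2-Lipschitz in $y$. For each dyadic interval $[2^k,2^{k+1}]\subset[N/\Lambda,4N]$, let
$$y_k(w)=2^{-k}\int_{2^k}^{2^{k+1}}\mathbb E[M_r^{\nu_0}\mid w]\,dr,$$
and let $\hat v_k(w)$ minimize $\operatorname{dis}(y_k(w),\cdot)$. Classify $w$ by the list $(\hat v_k(w))_k$. The logarithm of the number of classes is $O(\varepsilon^{1/3}N\ln\Lambda)=o(n)$.

Now work under $\nu$. Choose $t_j\in[\tau_{j-1},\tau_j]$, $1\le j\le K$, by Lemma 2. Let $t$ be one of these times, and choose $k$ with $[2^k,2^{k+1}]\subset[t,4t]$.

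**The mean is nearly a function of $w$.** Let $M'_t$ be the posterior mean based on $Y_{2t}-Y_t$. Given $w$, it is an independent copy of $M_t$. Both have the same $L^2$ distance from $M_{2t}$. By (7), $M_t-\mathbb E[M_t\mid w]\to0$ in $L^2$.

By (11), the average of $\mathbb E|M_r-M^{\nu_0}_r|^2$ over the dyadic interval is $O(n\Lambda/N)=o(1)$. Using (7) again, we get
$$\mathbb E|M_t-y_k(w)|^2\to0.\tag{12}$$

**The variance is fixed by the class.** By (7) and Lemma 1, there is an $\mathcal F_t$-measurable $v\in\mathcal V$ with $v-\min(x\cdot\Gamma_tx,2)\to0$ in probability.

Typicality holds for all tuples from $\mathcal V$ simultaneously. We may therefore apply it to $\mathcal F_t$-measurable tuples and average over $w$ given $\mathcal F_t$. For any fixed bounded Lipschitz function $f$ of such a tuple, this yields
$$\mathbb E_x[f\varphi_t(x,s)]=e^{-s^2/2}\,\mathbb E_xf+o(1).\tag{13}$$

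Take $s=1$ and $f=(v-1)_+$. By (8), $\mathbb E(v-1)_+(e^{-1/2}-e^{-v/2})\to0$. Hence $(v-1)_+$ and $v-x\cdot\Gamma_tx$ both tend to zero in probability.

Next take $f=v'e^{v/2}$. This gives $\operatorname{dis}(M_t,v)\to0$ in probability. By (12) and the choice of $\hat v_k$, both $\operatorname{dis}(y_k(w),v)$ and $\operatorname{dis}(y_k(w),\hat v_k)$ tend to zero. Testing with $v'=v$ and $v'=\hat v_k$ gives
$$\mathbb E\,(v-\hat v_k)\big(e^{(v-1)/2}-e^{(\hat v_k-1)/2}\big)\to0 .$$
Thus (8) holds with $x\cdot\Gamma_tx$ replaced by $\hat v_k(x)$, which is the same function throughout the class.

**The fields form a Gaussian walk.** Put $h_j=M_{t_j}\cdot x$. Since $|\varphi_t|$ is a submartingale, the variances just found decrease with $j$, up to $o(1)$ in probability. Taking running minima and clipping, we obtain
$$0=q_0\le q_1(x)\le\dots\le q_K(x)\le q_{K+1}=1,$$
which are Lipschitz functions of a fixed tuple from $\mathcal V$, such that
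$$\mathbb E\big|\varphi_{t_j}-e^{ish_j-s^2(1-q_j)/2}\big|\to0 .$$
This also holds for $j=K+1$, with $t_{K+1}=\infty$ and $h_{K+1}=h$.

The martingale property of $\varphi$ now gives
$$\mathbb E[e^{is(h_{j+1}-h_j)}\mid\mathcal F_{t_j}]-e^{-s^2(q_{j+1}-q_j)/2}\to0\quad\text{in probability}.$$
The conditional law of $h_{j+1}-h_j$ therefore approaches $N(0,q_{j+1}-q_j)$ in bounded-Lipschitz distance, in probability. Also, by (13), the law of $(q(x),h_1)$ approaches that of $(q(x),\sqrt{q_1(x)}\,Z)$. Define $m_x=a_j$ on $[q_j,q_{j+1})$, for $0\le j\le K$.

**Evaluation of $\Delta$.** Put $t_0=0$ and $d_j=(D_{t_{j+1}}-D_{t_j})(\nu'\|\nu)$. Since $t_j\le\tau_j\le t_{j+1}$,
$$\sum_{j=0}^K\frac{d_j}{a_{j+1}}\le\mathcal D(\nu'\|\nu)\le Kd_0+\sum_{j=1}^K\frac{d_j}{a_j}.\tag{14}$$

For fixed $(x,\zeta)$, let $X_{K+1}=u(h,\zeta)$ and
$$X_j=a_j^{-1}\ln\mathbb E[e^{a_jX_{j+1}}\mid\mathcal F_{t_j}],\qquad1\le j\le K.$$
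Backward induction and (3) give $X_j-\Phi(q_j,h_j)\to0$ in $L^1$, where $\Phi$ corresponds to $m_x$. Hence $\mathbb EX_1=\mathbb E_xV_u(m_x)+o(1)$.

For the upper bound, use the left side of (14) and apply the Gibbs variational inequality at each step. This bounds $\Delta$ by the same recursion with exponents $a_{j+1}$, continued down to $j=0$. The shift of exponents changes $m_x$ by at most $1/K$. The step $j=0$ has exponent $1/K$, so it exceeds the plain average by $O(1/K)$.

For the lower bound, consider the density
$$T=\prod_{j=1}^Ke^{a_j(X_{j+1}-X_j)}$$
on the space of $(w,Y)$. The entropy increments of the tilted measure satisfy $d_0=0$ and
$$\mathbb E[Tu]-\sum_{j\ge1}d_j/a_j=\mathbb EX_1 .$$
By (12), each $X_j$ is within $o(1)$ in $L^1$ of a function of $(w,x,\zeta)$. Thus $T-\mathbb E[T\mid w]\to0$ in $L^1$. Both densities are bounded above and away from zero. The admissible law $\nu'=\mathbb E[T\mid w]\,\nu$ therefore has the same mean of $u$ and the same entropy increments, up to $o(1)$ on average. The right side of (14) completes the proof. ∎

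### E. Exchanging patterns

**Lemma 4.** *Let $\pi$ be a probability measure on a typical set. Let $Z_u$ and $Z_\psi$ be its partition functions with $p'=O(N)$ patterns and potentials $u$ and $\psi$. Then*
$$\mathbb E\ln Z_u-\mathbb E\ln Z_\psi\ge p'\min_m[V_u(m)-V_\psi(m)]-O(N/K)-o(N).$$

*Proof.* Take $\mathcal T$ to be the support of $\pi$. For $A\subset\mathcal T$, let
$$\Psi_A(H)=\max_{\nu(A)=1}[\mathbb E_\nu H-\mathcal D(\nu\|\pi)].$$
By (11), $\Psi_{\mathcal T}(H)=\ln\int e^Hd\pi+o(N)$ uniformly in $H$. It suffices to prove the inequality for $\Psi_{\mathcal T}$. We need two properties of $\Psi$.

First, the maximizer $\nu_*$ charges every point of $A$, because $D_\infty$ has infinite slope at the boundary and the other terms are convex and finite. The difference $\mathcal D(\nu\|\pi)-\mathcal D(\nu\|\nu_*)$ is affine in $\nu$. Stationarity at $\nu_*$ therefore gives, for all $\nu$ on $A$,
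$$\mathbb E_\nu H-\mathcal D(\nu\|\pi)=\Psi_A(H)-\mathcal D(\nu\|\nu_*).\tag{15}$$
In particular, $\Psi_A(H+f)-\Psi_A(H)=\Delta(f;\nu_*)$.

Second, conditioning on a partition with $k$ classes raises each relative entropy by at most $\ln k$ on average. Hence
$$\Psi_{\mathcal T}(H)\le\max_A\Psi_A(H)+K\ln k,\tag{16}$$
where $A$ runs over the classes.

Change $\psi$ into $u$ in batches of at most $n$ patterns. For a given batch, condition on the Hamiltonian $H_0$ of all other patterns. Let $\nu_0$ be its maximizer on $\mathcal T$, and form the classes of Lemma 3. Denote the Hamiltonian of the batch by $H_\psi$ before the change and by $H_u$ after it.

Each $\Psi_A(H_0+H_\psi)$ has bounded differences in the patterns of the batch. There are $e^{o(n)}$ classes. By (16) and the maximal inequality, some class $A$, depending only on $H_0$, satisfies
$$\mathbb E\Psi_A(H_0+H_\psi)\ge\mathbb E\Psi_{\mathcal T}(H_0+H_\psi)-o(n).$$
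In particular, $\Psi_A(H_0)\ge\Psi_{\mathcal T}(H_0)-O(n)$.

Within this class, change the patterns one at a time. Let $\nu$ be the maximizer on $A$ with the current pattern removed. It is independent of that pattern. Applying (15) to $H_0$ on $\mathcal T$ gives $D_\infty(\nu\|\nu_0)=O(n)$. By Lemma 3, the expected change of $\Psi_A$ is
$$\mathbb E_x[V_u(m_x)-V_\psi(m_x)]+O(1/K)+o(1).$$
Bound the bracket below by its minimum over $m$. At the end of the batch use $\Psi_A\le\Psi_{\mathcal T}$, and then sum over the batches. ∎

### F. The quadratic potential

We now bound the free energy for $\psi(h)=-\beta h^2/2$. Put $\lambda=1/(1+\beta)$ and
$$R_k=\Big(\lambda+\frac\beta N\sum_{\mu\le k}x^\mu x^{\mu T}\Big)^{-1},\qquad r_k(x)=x\cdot R_kx/N .$$
Let $\rho_\kappa>0$ solve $\rho^{-1}=\lambda+\beta\kappa/(1+\beta\rho)$, so that $\rho_1=1$. The next lemma adapts the resolvent argument of [17] to inputs whose quadratic forms need not concentrate.

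**Lemma 5.** *If $k/N\to\kappa\in[0,1]$, then $\mathbb E\|r_k-\rho_\kappa\|_2\to0$ and $\|\mathbb ER_k-\rho_\kappa I\|=o(\sqrt N)$.*

*Proof.* Write $\rho=\rho_\kappa$ and $\bar r=\mathbb Er_k$. By Lemma 1, $1+\lambda(r_k-\bar r)$ is within $o(1)$ of some $v\in\mathcal V$.

For fixed $v$, the matrix $\mathbb E_x[(v-1)xx^T]$ has operator norm at most one. Changing one pattern changes $R_k$ by a bounded matrix of rank at most two. So $\mathbb E_x[(v-1)r_k]$ has bounded differences $O(1/N)$. A union bound over $\mathcal V$ gives $\mathbb E\|r_k-\bar r\|_2\to0$.

Let $B(r)=\mathbb E_x[xx^T/(1+\beta r(x))]$. The Sherman–Morrison formula gives
$$I=\lambda\,\mathbb ER_k+\beta(k/N)\,\mathbb E[R_{k-1}B(r_{k-1})].$$
Put $R_*=(\lambda+\beta\kappa B(\bar r))^{-1}$ and $r_*=x\cdot R_*x/N$. By (6),
$$\|\mathbb ER_k-R_*\|=o(\sqrt N),\qquad\|R_*^{-1}-\lambda-\beta\kappa B(r_*)\|=o(\sqrt N).$$

Subtract the equation for $\rho$, multiply by $\rho-R_*$ and take the trace. With $j(r)=(r-\rho)^2/(\rho r)$, this gives
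$$\frac1N\operatorname{tr}j(R_*)=\mathbb E_x\frac{\kappa\beta^2(r_*-\rho)^2}{(1+\beta r_*)(1+\beta\rho)}+o(1)\le\frac{\beta\rho}{1+\beta\rho}\,\mathbb E_xj(r_*)+o(1).$$
Since $j$ is convex, (5) implies $\mathbb E_xj(r_*)\le\operatorname{tr}j(R_*)/N$. Both quantities therefore tend to zero. ∎

*Proof of Theorem 1(a).* Let $R=R_N$, and draw $w\sim N(0,R/N)$. Given $R$ and $x$, the field $w\cdot x$ is centred Gaussian with variance $r_N(x)$, which tends to 1 in probability.

Each test in the definition of typicality is Lipschitz in $w$. At any fixed accuracy, finitely many test functions and $e^{o(N)}$ tuples suffice. By Gaussian concentration, the distance in that definition tends to zero in probability. Lemma 5 and bounded differences also give $|w|\to1$ and $w\cdot Aw-\operatorname{tr}A/N\to0$ for each prescribed matrix $A$.

Hence, with probability tending to one, $w/|w|$ lies in a deterministic set $\mathcal T$ that satisfies the typicality condition and the restrictions in the theorem. With the same probability, $|w|=1+o(1)$ and $w\cdot R^{-1}w\le2$. Writing the Gaussian density in polar coordinates gives, with high probability,
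$$\frac1N\ln\int_{\mathcal T}e^{\sum_{\mu\le N}\psi(w\cdot x^\mu)}d\sigma\ge\frac{\lambda-1}2-\frac{\ln\det R^{-1}}{2N}-o(1).$$
Adding the patterns one at a time and using Lemma 5, we find
$$\frac1N\ln\det R^{-1}\to\ln\lambda+\int_0^1\ln(1+\beta\rho_\kappa)\,d\kappa=\ln(1+\beta)+\lambda-1$$
in probability. The lower bound is thus $-\frac12\ln(1+\beta)-o(1)$. For the bounded potential $\psi_L=\max(\psi,-L)$ it also holds in expectation.

Apply Lemma 4 to a fine discretization of $\sigma$ on $\mathcal T$, with $p'=\lfloor(1+\alpha)N\rfloor$. The first potential is $u$ with probability $\alpha/(1+\alpha)$ and zero otherwise. The second is $\psi_L$ with probability $1/(1+\alpha)$ and zero otherwise. These independent choices are included in the label $\zeta$. The numbers of nonzero terms fluctuate by $O(\sqrt N)$. Letting $N\to\infty$ and then $K\to\infty$ gives
$$\liminf F_N\ge\min_m\big[\alpha V_u(m)-V_{\psi_L}(m)-\tfrac12\ln(1+\beta)\big].$$

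For $\psi$ the function $\Phi$ is quadratic, and
$$-V_\psi(m)-\tfrac12\ln(1+\beta)=\frac12\int_0^1\Big[\frac1{\beta^{-1}+\int_t^1m}-\frac1{\beta^{-1}+1-t}\Big]dt .$$
This increases to $S(m)$ as $\beta\to\infty$.

Moreover, $V_{\psi_L}(m)$ decreases in $L$ to a limit at most $V_\psi(m)$. For step functions this follows from monotone convergence in (3). For general $m$, approximate from above by step functions.

The admissible $m$ form a compact subset of $L^1$. On a compact set, the minima of an increasing sequence of continuous functions converge to the minimum of the limit. Let $L\to\infty$ and then $\beta\to\infty$. ∎

### G. Necessity of the condition

*Proof of Theorem 1(b).* Take $\alpha=1$, unbiased $\zeta=\pm1$, and
$$u=\ln(1+\vartheta\zeta f(h)),\qquad f(h)=\cos h-e^{-1/2},$$
with $\vartheta>0$ small.

The function $\Phi$ is even, and the standard bound $|\Phi''|\le\sup|u''|+\sup u'^2$ gives $|\Phi'(t,h)|=O(\vartheta|h|)$. Since
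$$(\partial_t+\tfrac12\partial_h^2)e^\Phi=\tfrac12(1-m)\Phi'^2e^\Phi,\qquad\mathbb E_Ze^{u(Z,\zeta)}=1,$$
we get $V_u(m)\ge-O(\vartheta^2)\int t(1-m)\,dt$. On the other hand, $S(m)\ge\frac12\int t(1-m)\,dt$. Thus $P=0$, attained at $m=1$. For Gaussian inputs, part (a) and Jensen's inequality give $F_N\to0$.

Suppose that (2) fails. Along a subsequence, and for some $\eta>0$, the pattern $x^1$ has a partner with $|\omega|\ge\eta$ with probability at least $\eta$. By Chebyshev's inequality,
$$\mathbb P(|\omega|\ge\eta\mid x')\le|x'|^2/(\eta N)^2 .$$
By (1), we may therefore ignore patterns whose squared length is not $(1+o(1))N$. In the graph of the remaining partners, the degrees have bounded second moments.

The endpoints of a maximal matching cover all edges, so Cauchy–Schwarz shows that its expected size is of order $N$. With probability bounded below, there are then $cN$ disjoint pairs of partners and the supremum in (4) is $O(N)$. Fix such inputs.

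For each pair,
$$\int f(w\cdot x)f(w\cdot x')\,d\sigma=e^{-1}(\cosh\omega-1)+o(1).$$
By concentration on the sphere, the sum of these products over the pairs exceeds $c'N$ outside a set of exponentially small measure.

The partition function is a probability density for the outputs: draw $w$ from $\sigma$, and then draw independent $\zeta^\mu$ with means $\vartheta f(w\cdot x^\mu)$. Under this law, $\sum_{\rm pairs}\zeta\zeta'\ge\vartheta^2c'N/2$ except with exponentially small probability. For uniform outputs the same event has probability $o(1)$. By Markov's inequality, the partition function is exponentially small with probability $1-o(1)$ over the outputs. It is always at most $e^{O(N)}$, so its mean logarithm is at most $-c''N$.

For all other inputs the mean logarithm is at most zero, by Jensen's inequality. Hence $\liminf F_N<0$. ∎

## III. Results

### A. Correlated and biased patterns

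As in [2], the local fields are $h^\mu=J\cdot\xi^\mu/\sqrt N$. The input-output relation $g$, the output tolerance and the stability determine sets $I(\zeta)$ of acceptable fields, which we take closed and nonempty. Put
$$e(h,\zeta)=\min\{1,\operatorname{dist}(h,I(\zeta))\}.$$
Call the load $\alpha$ *storable* if $\mathbb E\inf_Jp^{-1}\sum_\mu e(h^\mu,\zeta^\mu)\to0$. Some allowance for errors is needed, since (2) permits $o(N)$ repeated inputs with conflicting outputs.

For a gain $\gamma$ and a threshold $\theta$, the *Parisi capacity* is
$$\alpha_P(\gamma,\theta)=\sup\Big\{\alpha:\ \lim_{\beta\to\infty}\beta^{-1}P\big(\alpha,-\beta e(\gamma h+\theta,\zeta)\big)=0\Big\}.$$
It depends on the patterns only through the law of $\zeta$.

**Corollary.** *Assume (1) and (2).*

*(a) Suppose that $C$ and $C^{-1}$ have bounded operator norm and that $\operatorname{tr}C^{-1}/N\to\gamma^{-2}$. Suppose also that either $b=0$ and $\theta=0$, or $|b|\to\infty$ and $\theta$ is arbitrary. Then every $\alpha<\alpha_P(\gamma,\theta)$ is storable with $|J|^2=N$.*

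*(b) If the length of $J$ and a threshold may be chosen freely, every $\alpha<\sup_{\gamma,\theta}\alpha_P$ is storable, for all $b$ and all invertible $C$.*

*Proof.* Use $\ln\int e^{-\beta\sum e}\,d\sigma\le-\beta\inf\sum e$ in Theorem 1(a), and let $\beta\to\infty$. This gives unit vectors $w$ for which the fields $\gamma w\cdot x^\mu+\theta$ have average cost $o(1)$. Part (b) follows on taking $J=\gamma\sqrt N\,C^{-1/2}w$.

For (a), impose the restriction with $A=C^{-1}$. If $b\ne0$, impose it also with $A=C^{-1/2}bb^TC^{-1/2}/|b|^2$. Let $\delta\to0$ slowly. Then $J_0=\gamma C^{-1/2}w$ satisfies $|J_0|\to1$ and, in the biased case, $J_0\cdot b/|b|\to0$. A change of size $o(1)$ turns $J_0$ into a unit vector with $J_0\cdot b=\theta$. Take $J=\sqrt N J_0$. By (4), the cost changes by $o(1)$. ∎

For independent biased bits of variance $v$, the effective gain is $\gamma=\sqrt v$. This is the scaling found in [2].

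For the binary Markov chain with $C_{ij}=S^{|i-j|}$ and $0\le S<1$, the innovations are bounded martingale differences with independent squares. So (1) and (2) hold. The effective gain is
$$\gamma=\sqrt{(1-S^2)/(1+S^2)}.$$
In [2] a rescaling with $S$ was observed only numerically.

To compare with Gaussian inputs, we quote the result of [6] in the following form: for Gaussian $x$ and a bounded continuous potential that does not depend on $\zeta$, $F_N\to P$. It is used only in the next paragraph.

Let $g$ be odd, $\zeta=\pm1$ and $\theta=0$, as for the correlated patterns of [2]. This includes the reversed wedge. The sign $\zeta$ can be absorbed in a Gaussian pattern, so [6] applies. If $\alpha$ is storable for Gaussian inputs with $C=\gamma^2I$, a cap of radius $\eta$ around a minimizer gives $F_N\ge-O(\beta\eta)-\ln(3/\eta)-o(1)$. Hence $\alpha\le\alpha_P$, and $\alpha_P(\gamma,0)$ is exactly the Gaussian capacity. In this setting, **uncorrelated Gaussian patterns are the hardest to store** among all inputs satisfying (1) and (2), at equal effective gain.

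### B. Binary patterns

The inequality cannot be reversed, even for independent sites. The reason is that a few input bits can act as a pattern-dependent threshold.

**Theorem 2.** *For every $\alpha_0$ there is a continuous $g$ with the following properties, for unbiased outputs $\zeta=\pm1$ and $I(\pm1)=g^{-1}(\pm1)$.*

*(a) With independent uniform ±1 inputs, $\lfloor\alpha_0N\rfloor$ patterns can be stored without error with high probability, at bounded gain and zero threshold.*

*(b) With standard Gaussian inputs, $\alpha=12$ is not storable, even if gain and threshold are optimized over an arbitrary bounded range.*

*Proof.* Let $k=2^l$. The sum $A\sum_{i\le l}2^{i-1}x_i$ takes $k$ values $c_1,\dots,c_k$, spaced $2A$ apart. Put $d_j=d^{3^j}$. We choose $k$ large, then $A$ large and $d$ small.

Around $c_j$ place a comb. Its teeth are the closed intervals of half-width $d_j^2$ centred at $c_j+id_j$, for integers $i$ with $|id_j|\le1$. Let $I(1)$ consist of the teeth with even $i$, and $I(-1)$ of those with odd $i$. These disjoint compact sets are level sets of a continuous $g$.

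(a) Give the first $l$ bits the weights above. They split the patterns into groups $S_1,\dots,S_k$. Let $X$ be the matrix of the remaining bits, and take $p=\lfloor c_0kN/2\rfloor$, where $c_0$ is a small absolute constant.

We use the singular value bounds for subgaussian matrices [18, Theorem 4.6.1] and a union bound over supports. They give constants $\chi,L>0$, depending only on $k$, such that with high probability:

- every $|S_j|\le c_0N$;
- $X$ has operator norm at most $L\sqrt N$;
- $|X^Tz|\ge\frac12\sqrt N|z|$ whenever $z$ has at most $\lceil\chi N\rceil$ nonzero entries outside some $S_j$.

For arbitrary $z$, separate its entries in $S_j$ and its $\lceil\chi N\rceil$ largest other entries from the rest, as is usual in compressed sensing. This gives
$$|z|\le\frac{2|X^Tz|}{\sqrt N}+\frac{1+2L}{\sqrt{\chi N}}\sum_{\mu\notin S_j}|z_\mu| .$$
By duality, any displacements of size at most $a$ on $S_j$ are produced exactly by a change of weights of norm at most $2a$. This change moves no field by more than $Ba$, where $B$ depends only on $k$.

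Treat the groups in order. At stage $j$, move each field of $S_j$ by at most $d_j$ to the centre of a tooth of the correct parity. This is possible because the earlier displacements total at most $B\sum_i d_i\le1/2$. The later stages move these fields by at most $2Bd_j^3\le d_j^2$, so they stay in their teeth. It remains to take $c_0k/2\ge\alpha_0$.

(b) Let $p=12N$. By (4) and a finite grid, it suffices to treat fixed $\gamma=|w|$ and $\theta$. With high probability, the pattern matrix has operator norm at most $2\sqrt p$.

We use the following first moment bound. Let $E\subset\mathbb R$ and $\rho=\gamma/\eta\ge1$, and suppose that
$$\mathbb P(\operatorname{dist}(\theta+\gamma Z,E)\le9\eta)\le C_1\rho^{-1/2}.\tag{17}$$
If some $w$ puts half of the fields within $\eta$ of $E$, then a point of an $\eta$-net puts a third of them within $9\eta$. The latter event has probability at most
$$(3\rho)^N2^p(C_1\rho^{-1/2})^{p/3}=(3\cdot2^{12}C_1^4/\rho)^N,$$
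which tends to zero for $\rho\ge\rho_0(C_1)$.

Suppose that the average cost is at most $d_k^2/16$. Then at least $15/16$ of the fields are within $d_k^2$ of a correct tooth.

First take $E=\bigcup_j[c_j-2,c_j+2]$ and $\eta=1$. For $A\ge k$ and $\gamma\ge1$, the probability in (17) is at most
$$22\min(k/\gamma,\ 1/\gamma+1/A)\le44\gamma^{-1/2}.$$
This excludes $\gamma\ge\gamma_0:=\rho_0(44)$.

If $\gamma<\gamma_0$, at least $15/16$ of the fields lie within $8\gamma$ of $\theta$. For large $A$, this interval comes near at most one comb, say the $j$th. Thus $7/8$ of the fields lie in the interval and are within $\eta=d_j^2$ of a correct tooth of that comb. Take $E$ to be the comb. For $\rho\ge1$, the probability in (17) is at most
$$20(1/\rho+d_j)\le20(1+\sqrt{\gamma_0})\,\rho^{-1/2}.$$
This excludes all $\rho$ above an absolute constant.

For the remaining $\rho$, the interval has length $O(d_j^2)$. For small $d$ it comes within $\eta$ of at most one tooth. Then $7/8$ of the outputs must be equal, which has probability $o(1)$. ∎

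## IV. Conclusions

For inputs of concentrated whitened length and independent outputs, the Parisi value is a lower bound for all potentials exactly when condition (2) holds. Under that condition the output statistics determine a capacity that no spatial structure of the inputs can reduce, once gain and threshold are adjusted. For non-monotonic relations they do not determine the capacity itself.

Three questions are not settled here. Storage in the Corollary allows a vanishing average error, and error-free storage will need further assumptions. We have not proved the Gaussian upper bound when the potential depends essentially on the output, so in that case $P$ is identified with the Gaussian value only by the replica method. Finally, Theorem 2 uses a relation with many scales, and it is open whether binary inputs already beat Gaussian ones for the reversed wedge.
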